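\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ex}{Example}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\rchi}{\mathscr{X}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Corr}{\mathrm{Corr}}
\newcommand{\Wb}{\overline{W}}

\title{On a Short Proof of Perfect Classification by Some\\
Distance Based Classifiers for HDLSS Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

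\begin{document}
\maketitle

\begin{abstract}
\noindent
Euclidean distances carry little information in high dimension, low sample size (HDLSS)
problems. For such problems, Roy, Sarkar, Dutta and Ghosh generalized the scale-adjusted
average distance classifier and the nearest neighbor classifier based on the mean absolute
difference of distances (MADD). Their main theorem says that both misclassification
probabilities vanish as the dimension grows. In this article, we obtain both halves of this
theorem from one deterministic lemma and Chebyshev's inequality. The point is to keep just two
terms of MADD, so that its limit need not be computed. Separately, we examine the weak
dependence assumption of the theorem, which was printed without absolute values. Read in that
way, the theorem fails for the Euclidean distance, but we show that it holds for the
dissimilarities which those authors recommend.
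\end{abstract}

\section{Introduction}\label{intro}

A distance based classifier sees the data only through a table of pairwise dissimilarities.
When the sample size is fixed and the dimension $d$ grows, the entries of this table often
become almost deterministic. \citet{HMN05} studied this \emph{distance concentration} in the
high dimension, low sample size (HDLSS) regime, and found that the nearest neighbor (NN)
classifier can break down if the populations have unequal scales. Two remedies are the
scale-adjusted average distance (SAVG) classifier of \citet{CH09}, and the NN classifier of
\citet{PMG16}, which uses the mean absolute difference of distances (MADD). Both rely on
differences in the first two moments.

\citet{RSDG22}, henceforth RSDG, removed this restriction by means of a more general
dissimilarity, built from single variables or from blocks of variables. Their main result
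(Theorem 3.4, which includes their Theorem 2.4) is \emph{perfect classification}: under a
moment condition, a weak dependence condition and a separation condition, the misclassification
probabilities of both classifiers tend to zero. A two-class version for the average distance
classifier is in \citet{RSD20}.

The proof in RSDG has four stages. First, the dissimilarities are shown to concentrate. Second,
the asymptotic values of the two discriminants are computed, and for MADD this brings in a new
family of population constants. Third, a comparison lemma carries the separation condition over
to these constants. Fourth, a limiting argument is made for each classifier, with the NN case
left to a supplement. The other treatments known to us also go through the limit of MADD
\citep[see, e.g.,][]{SG20,GSS26}.

In this article, we retain the standard first stage and replace the other three by a
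deterministic lemma of a few lines. Two terms of MADD, taken with suitable signs, already add
up to an estimate of the quantity in the separation condition. The other terms are
non-negative, and we discard them. Two earlier observations are close to this step. The
comparison lemma of RSDG (Lemma 1 of their Appendix A) splits the \emph{population} separation
into the same two differences. Also, \citet[Section 2]{GSS26} remark that one reference
observation per class keeps the \emph{limit} of Euclidean MADD positive. Our contribution is to
make the split on the data, before any limit is taken. One event then settles both classifiers,
all competing classes and all admissible numbers of neighbors.

Section~\ref{main} states the lemma and the theorem. Section~\ref{signs} deals with a sign
problem in the weak dependence assumption of RSDG, and Section~\ref{conclude} has some closing
comments. Proofs are collected in Appendix~\ref{proofs}. The new proof of the main theorem is
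contained entirely in Appendix~\ref{mainproof}.

\section{Perfect Classification Based on Generalized Distances}\label{main}

We work in the setting of RSDG. For $1\le j\le J$, let $\rchi_j$ be a random sample of size
$n_j\ge2$ from a distribution $\bF_j$ on $\mathbb{R}^d$, where $J\ge 2$. Put
$\rchi=\bigcup_j\rchi_j$, $n=\sum_j n_j$ and $n_0=\min_j n_j$. The sample sizes are fixed. A
test observation $\bZ$ comes from one of the $J$ populations, and all $n+1$ observations are
independent. Observations with different indices count as distinct even if their values agree.

\subsection{The bgSAVG and NN-bgMADD Classifiers}

The $d$ variables are split into $b$ known blocks of sizes $d_1,\ldots,d_b$, and $\bu_i$ stands
for the $i$-th block of $\bu\in\mathbb{R}^d$. Given continuous increasing functions
$\gamma,\phi:[0,\infty)\to[0,\infty)$ that vanish at $0$, let
\[
h_b(\bu,\bv)=\phi\bigg[\frac1b\sum_{i=1}^b\gamma\big(d_i^{-1}\|\bu_i-\bv_i\|^2\big)\bigg].
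\]
The block-generalized SAVG (bgSAVG) classifier picks a class $j$ that minimizes
\begin{equation}\label{xi}
\xi_{jb}(\bZ)=\frac1{n_j}\sum_{\bX\in\rchi_j}h_b(\bZ,\bX)
-\frac1{2n_j(n_j-1)}\sum_{\bX\ne\bX'\in\rchi_j}h_b(\bX,\bX'),
\end{equation}
where the last sum is over ordered pairs. The block-generalized MADD (bgMADD) between $\bZ$ and
$\bX\in\rchi$ is
\begin{equation}\label{psi}
\psi_b(\bZ,\bX)=\frac1{n-1}\sum_{\bX'\in\rchi\setminus\{\bX\}}
\big|h_b(\bZ,\bX')-h_b(\bX,\bX')\big|.
\end{equation}
The $k$-NN classifier based on bgMADD takes a majority vote among the $k$ training observations
with the smallest values of $\psi_b(\bZ,\cdot)$. Ties may be broken in any way. Blocks of size
one give the classifiers that RSDG call gSAVG and NN-gMADD.

\subsection{A Deterministic Condition for Correct Classification}

Our first result involves no probability. It says that both classifiers return the label of
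$\bZ$ whenever the dissimilarities are nearly determined by the labels.

\begin{lem}\label{det}
Let $\varepsilon>0$, and let $m$ be a symmetric $J\times J$ array with
\begin{equation}\label{gap}
m(l,l')-\tfrac12\{m(l,l)+m(l',l')\}\ge(n+1)\varepsilon\quad\text{for all }l\ne l'.
\end{equation}
Label each training observation by its class, and give $\bZ$ a label $j$. Suppose that any two
distinct observations $\bU,\bV\in\rchi\cup\{\bZ\}$, with labels $l,l'$, satisfy
\begin{equation}\label{close}
|h_b(\bU,\bV)-m(l,l')|<\varepsilon.
\end{equation}
Then $\bZ$ is assigned to class $j$ by the bgSAVG classifier, and by the $k$-NN classifier
based on bgMADD for every $k\le n_0$.
\end{lem}

\noindent
For the NN classifier, the reason is that $\psi_b(\bZ,\cdot)$ stays below $2\varepsilon$ on
$\rchi_j$, and above $2\varepsilon$ on the rest of the training sample.

\subsection{Behavior of the Classifiers in HDLSS Asymptotic Regime}

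For independent $\bU\sim\bF_j$ and $\bV\sim\bF_{j'}$, define
\[
W_i=\gamma\big(d_i^{-1}\|\bU_i-\bV_i\|^2\big),\qquad
\Wb=\frac1b\sum_{i=1}^bW_i,\qquad
\tilde h_b(j,j')=\phi(\E\Wb),
\]
so that $h_b(\bU,\bV)=\phi(\Wb)$. Further, let
$\tilde\xi_b(j,j')=\tilde h_b(j,j')-\frac12\{\tilde h_b(j,j)+\tilde h_b(j',j')\}$.
We list the assumptions of RSDG under their original numbers. Conditions on the $W_i$ are
imposed for all $1\le j,j'\le J$.
\begin{itemize}
\item[] $(A4)$ The block sizes are at most a constant $d_0$.
\item[] $(A5)$ $\E W_i^2\le c_2$ for all $i$ and $b$, where $c_2$ is a constant.
\item[] $(A6)$ $\sum_{1\le i<i'\le b}\Corr(W_i,W_{i'})=o(b^2)$.
\item[] $(A7)$ $\liminf_{b\to\infty}\tilde\xi_b(j,j')>0$ whenever $j\ne j'$.
\end{itemize}
In their proof, $(A4)$ only ensures that $b\to\infty$ with $d$. Assumption $(A6)$ is used once,
to bound the covariance term in $\Var(\Wb)$, that is, to obtain
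\begin{itemize}
\item[] $(A6')$ $\sum_{1\le i<i'\le b}\Cov(W_i,W_{i'})=o(b^2)$.
\end{itemize}
Under $(A5)$, we have $|\Cov(W_i,W_{i'})|\le c_2|\Corr(W_i,W_{i'})|$. So $(A6')$ does follow if
$(A6)$ is read with absolute values, or if the correlations are non-negative. This includes the
independent and $\rho$-mixing blocks discussed by RSDG. We state the theorem under $(A6')$, so
that it covers every case in which their argument is valid. The literal, signed reading of
$(A6)$ is treated in Section~\ref{signs}.

\begin{thm}\label{perfect}
Suppose that $(A5)$, $(A6')$ and $(A7)$ hold. Then, as $b\to\infty$, the misclassification
probability tends to zero for\\
(a) the bgSAVG classifier, and\\
(b) the $k$-NN classifier based on bgMADD, for every $k\le n_0$.
\end{thm}

\noindent
The concentration lemma of RSDG also asks $\phi$ to be uniformly continuous on $[0,\infty)$.
Continuity is enough here. Taking $d_i=1$ for all $i$ gives the result for gSAVG and NN-gMADD.

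\section{Further Discussion of the Weak Dependence Assumption}\label{signs}

Nothing in this section is needed for Theorem~\ref{perfect}. It concerns cases which the
original proof does not reach. That proof passes from $(A6)$ to $(A6')$ by bounding each
covariance by $c_2$ times the correlation, and this bound fails for negative correlations. Some
later work, such as \citet{GGBG24}, puts absolute values in the corresponding assumption.

The difficulty is real. Remark L.13 of \citet{SHP26} shows that a signed condition like $(A6)$
does not make Euclidean distances concentrate, by letting a hidden variable act in opposite
ways on odd and even coordinates. The following two-class example uses the same device, and
shows that perfect classification itself can fail.

\begin{ex}\label{counter}
Take $J=2$, $d_i=1$, $\gamma(t)=t$, $\phi(t)=\sqrt t$ and $\theta=1/\{100(n+1)\}$. Put $t_i=1$
for odd $i$ and $t_i=2$ for even $i$. Let $T$ be uniform on $\{1,2\}$ and let
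$\zeta_1,\zeta_2,\ldots$ be uniform on $\{-1,1\}$, all independent. For $j=1,2$, let $\bF_j$ be
the distribution of the vector with components
\[
U_i=\sqrt{2t_i}\,\big(\zeta_i\,\mathbb{I}\{T=t_i\}+j\theta\big),\qquad 1\le i\le d.
\]
Then $(A4)$--$(A7)$ hold as printed. Yet, for each classifier in Theorem~\ref{perfect}, the
lower limit of the misclassification probability is at least $2^{-n-1}$.
\end{ex}

\noindent
Thus, the signed statement cannot be proved for arbitrary $\gamma$. However, RSDG recommend
functions $\gamma$ with a non-constant, completely monotone derivative, and their experiments
use $1-e^{-t}$, $\log(1+t)$ and $\sqrt t/2$. For this whole class, the theorem is true exactly
as printed.

\begin{thm}\label{signed}
If $\gamma$ has a non-constant, completely monotone derivative on $(0,\infty)$, then
conclusions (a) and (b) of Theorem~\ref{perfect} hold under $(A4)$--$(A7)$, with the signed sum
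in $(A6)$.
\end{thm}

\noindent
The classification argument is unchanged, and only the law of large numbers for $\Wb$ needs a
new justification. Example~\ref{counter} shows that the word `non-constant' cannot be omitted.

\section{Concluding Remarks}\label{conclude}

We have traced perfect classification by both classifiers to the single event \eqref{close}.
Since Lemma~\ref{det} holds in every dimension, it also gives explicit bounds. Take
$\phi(t)=t$, and write $v_b=\max_{j,j'}\Var(\Wb)$ and
$\delta_b=\min_{j\ne j'}\tilde\xi_b(j,j')$. If $\delta_b>0$, then the choice
$\varepsilon=\delta_b/(n+1)$ and Chebyshev's inequality bound each misclassification
probability by
\[
\binom{n+1}{2}\frac{(n+1)^2\,v_b}{\delta_b^2}.
\]
When $v_b=O(1/b)$, it is therefore enough that $\sqrt b\,\delta_b\to\infty$. This is the kind
of extension to sparse signals that RSDG mention in their closing section; see
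\citet[Theorem 3]{SG20} for its counterpart in clustering. Theorem 3.5 of RSDG, which ranks the
two classifiers, is a separate statement and has not been considered here.

\appendix
\section{Proofs and Mathematical Details}\label{proofs}

\subsection{Proof of the Main Theorem}\label{mainproof}

\begin{proof}[\bf Proof of Lemma~\ref{det}]
By \eqref{xi} and \eqref{close}, each $\xi_{lb}(\bZ)$ differs from $m(j,l)-m(l,l)/2$ by less
than $3\varepsilon/2$. So, for $l\ne j$, \eqref{gap} gives
\[
\xi_{lb}(\bZ)-\xi_{jb}(\bZ)>(n+1)\varepsilon-3\varepsilon>0,
\]
and bgSAVG picks class $j$.

If $\bX\in\rchi_j$, then the two dissimilarities in each term of \eqref{psi} are within
$\varepsilon$ of the same entry of $m$. Hence $\psi_b(\bZ,\bX)<2\varepsilon$. If
$\bX\in\rchi_l$ with $l\ne j$, choose $\bA\in\rchi_j$ and $\bB\in\rchi_l\setminus\{\bX\}$, and
keep only these two terms of \eqref{psi}:
\begin{align*}
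(n-1)\psi_b(\bZ,\bX)
&\ge\{h_b(\bX,\bA)-h_b(\bZ,\bA)\}+\{h_b(\bZ,\bB)-h_b(\bX,\bB)\}\\
&>2m(j,l)-m(j,j)-m(l,l)-4\varepsilon\ \ge\ 2(n-1)\varepsilon.
\end{align*}
Hence $\psi_b(\bZ,\bX)>2\varepsilon$. As $k\le n_j$, all $k$ nearest neighbors of $\bZ$ lie in
$\rchi_j$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{perfect}]
By $(A7)$, there is a fixed $\varepsilon>0$ such that $m=\tilde h_b$ satisfies \eqref{gap} for
all large $b$. By $(A5)$, $0\le\E\Wb\le\sqrt{c_2}$. Since $\phi$ is uniformly continuous on
$[0,\sqrt{c_2}+1]$, there is a fixed $\eta\in(0,1)$ such that $|\Wb-\E\Wb|<\eta$ implies
$|\phi(\Wb)-\phi(\E\Wb)|<\varepsilon$. Give $\bZ$ its true label. By Lemma~\ref{det}, an error
requires \eqref{close} to fail for one of the $\binom{n+1}{2}$ pairs. So, for large $b$ and
whatever the class of $\bZ$,
\begin{equation}\label{union}
\Prob(\text{any of the classifiers errs})
\le\binom{n+1}{2}\max_{j,j'}\Prob\big(|\Wb-\E\Wb|\ge\eta\big).
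\end{equation}
The right side tends to zero by Chebyshev's inequality, because $(A5)$ and $(A6')$ give
\[
\Var(\Wb)\le\frac{c_2}{b}+\frac2{b^2}\sum_{i<i'}\Cov(W_i,W_{i'})\to0.\qedhere
\]
\end{proof}

\subsection{Details for Section~\ref{signs}}

\begin{proof}[\bf Verification of Example~\ref{counter}]
Here $b=d$, and $(A4)$ and $(A5)$ are immediate. Let independent $\bU\sim\bF_j$ and
$\bV\sim\bF_{j'}$ have hidden variables $T$ and $T'$, and put $\kappa=\theta^2(j-j')^2$. The
variables $Y_i=W_i/(2t_i)$ are bounded and identically distributed, with variance
$\sigma^2>0$. Given $(T,T')$, they are independent with means
$\mathbb{I}\{T=t_i\}+\mathbb{I}\{T'=t_i\}+\kappa$. The strong law, applied conditionally to odd
and even indices, shows that almost surely
\[
\overline Y=\frac1d\sum_{i=1}^dY_i\to1+\kappa
\qquad\text{and}\qquad
\Wb\to T+T'+3\kappa.
\]
The first limit is constant, so bounded convergence gives
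\[
\frac1d+\frac2{d^2}\sum_{i<i'}\Corr(W_i,W_{i'})=\frac{\Var(\overline Y)}{\sigma^2}\to0.
\]
This is $(A6)$. The second limit gives $\tilde\xi_b(1,2)\to\sqrt{3+3\theta^2}-\sqrt3>0$, which
is $(A7)$.

Now let $\bZ\sim\bF_j$. With probability $2^{-n-1}$, the hidden variable of every training
observation equals its class, while that of $\bZ$ equals $3-j$. On this event, we apply
Lemma~\ref{det} with the \emph{wrong} label $3-j$ for $\bZ$, with $m(l,l')=\sqrt{l+l'}$ and
with $\varepsilon=2\theta$. Condition \eqref{gap} holds since
$\sqrt3-(\sqrt2+2)/2>0.02=(n+1)\varepsilon$. Almost surely on this event, \eqref{close} holds
for all large $d$, since
\[
0\le\sqrt{T+T'+3\kappa}-\sqrt{T+T'}\le\sqrt3\,\theta<\varepsilon.
\]
All the classifiers then pick class $3-j$, and Fatou's lemma gives the claim.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{signed}]
Inequality \eqref{union} used only $(A5)$ and $(A7)$. It is thus enough to prove that
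$\E|\Wb-\E\Wb|\to0$. The idea is that differencing in both arguments turns covariances into
\emph{distance covariances}, which are non-negative and cannot cancel. The embedding below goes
back to \citet{Sch38}, and \eqref{dcov} is the usual distance covariance calculation
\citep[see][]{SRB07,Lyons13,BKS18}.

Multiply the $i$-th block by $d_i^{-1/2}$ and pad it with zeros. By $(A4)$, we may then assume
that all blocks lie in $\mathbb{R}^{d_0}$ and that $W_i=\gamma(\|\bU_i-\bV_i\|^2)$. We use one
classical fact \citep[Theorem 3.2]{SSV12}: a continuous function $\gamma$ on $[0,\infty)$ with
$\gamma(0)=0$ and a completely monotone derivative has the form
\[
\gamma(t)=at+\int_{(0,\infty)}(1-e^{-st})\,\mu(ds),
\]
where $a\ge0$ and $\mu$ is a measure with $\int\min(s,1)\,\mu(ds)<\infty$. Here $\mu\ne0$,
since $\gamma'$ is non-constant. Let $p_s$ be the $N_{d_0}(\mathbf{0},2s\mathbf{I})$ density,
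and put $e_\omega(x)=\exp(\sqrt{-1}\,\omega^\top x)$. Then
\begin{equation}\label{gauss}
e^{-s\|x-y\|^2}=\int e_\omega(x)\overline{e_\omega(y)}\,p_s(\omega)\,d\omega.
\end{equation}
The function $w=\int p_s\,\mu(ds)$ is even, strictly positive, and finite away from the origin.
Let $\rho$ be the measure on the disjoint union of $\{1,\ldots,d_0\}$ and $\mathbb{R}^{d_0}$
which is counting measure on the first part and $w(\omega)\,d\omega$ on the second. Define
$\Phi(x)\in L^2(\rho)$ to be $\sqrt{2a}\,x$ on the first part and $e_\omega(x)-1$ on the
second. The inner products $\langle\Phi(x),\Phi(y)\rangle$ are real because $w$ is even, and
\eqref{gauss} gives
\begin{equation}\label{embed}
\|\Phi(x)-\Phi(y)\|^2=2\gamma(\|x-y\|^2).
\end{equation}

\smallskip\noindent
\emph{Step 1: most pairs of blocks are nearly independent.}
Let $\bU,\bU',\bV,\bV'$ be independent with the same distribution $\bF_j$. Define
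\begin{align*}
C^{j}_{ii'}(\omega,\omega')&=\E[e_\omega(\bU_i)e_{\omega'}(\bU_{i'})]
-\E[e_\omega(\bU_i)]\,\E[e_{\omega'}(\bU_{i'})],\\
R^j_b(\omega,\omega')&=b^{-2}\sum_{i,i'=1}^b|C^j_{ii'}(\omega,\omega')|^2\ \le\ 4.
\end{align*}
Put $f_i=\Phi(\bU_i)-\Phi(\bU_i')$, $g_i=\Phi(\bV_i)-\Phi(\bV_i')$ and
$K_i=\langle f_i,g_i\rangle$. As $(g_i)$ is an independent copy of $(f_i)$,
\begin{equation}\label{dcov}
\E[K_iK_{i'}]=\iint\big|\E[f_i(\omega)f_{i'}(\omega')]\big|^2\rho(d\omega)\rho(d\omega')
\ge4\iint|C^j_{ii'}|^2\,(w\otimes w).
\end{equation}
Here, integrals without a named measure are Lebesgue integrals. Fubini's theorem applies since
$\E\|f_i\|^4\le4c_2$ by \eqref{embed} and $(A5)$. The inequality holds because the inner
expectation equals $2C^j_{ii'}$ on $\mathbb{R}^{d_0}\times\mathbb{R}^{d_0}$.

Let $\sigma_i^2=\Var(W_i)\le c_2$, which is positive as the correlations in $(A6)$ are defined.
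Put $S(\bU,\bV)=b^{-1}\sum_i(W_i-\E W_i)/\sigma_i$. Then $(A6)$ with $j'=j$ says that
$\E S^2\to0$. By \eqref{embed},
\[
S(\bU,\bV')+S(\bU',\bV)-S(\bU,\bV)-S(\bU',\bV')=\frac1b\sum_{i=1}^b\frac{K_i}{\sigma_i}.
\]
Taking second moments and using \eqref{dcov}, we get
$(4/c_2)\iint R_b^j\,(w\otimes w)\le16\,\E S^2\to0$. For fixed $s>0$ and any $L>0$,
\[
\iint R_b^j\,(p_s\otimes p_s)\le L\iint R_b^j\,(w\otimes w)
+4\iint_{\{p_s\otimes p_s>L\,w\otimes w\}}p_s\otimes p_s.
\]
Let $b\to\infty$ and then $L\to\infty$. Since $w>0$, it follows that
$r_b^j(s):=\iint R_b^j\,(p_s\otimes p_s)\to0$.

\smallskip\noindent
\emph{Step 2: Gaussian kernels.}
Now take independent $\bU\sim\bF_j$ and $\bV\sim\bF_{j'}$, and put
$G_i=e^{-\|\bU_i-\bV_i\|^2}$. Characteristic functions have modulus at most one, so
\eqref{gauss} yields
\[
|\Cov(G_i^s,G_{i'}^s)|\le\iint\big(|C^j_{ii'}|+|C^{j'}_{ii'}|\big)(p_s\otimes p_s).
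\]
By the Cauchy--Schwarz inequality,
$\Var(b^{-1}\sum_iG_i^s)\le r_b^j(s)^{1/2}+r_b^{j'}(s)^{1/2}\to0$. Consequently,
$\Var\{b^{-1}\sum_iq(G_i)\}\to0$ for every polynomial $q$.

\smallskip\noindent
\emph{Step 3: approximation.}
Fix $M>0$. The function $\min\{\gamma(t),M\}$ is continuous and has a finite limit at infinity,
so it extends to a continuous function of $e^{-t}\in[0,1]$. By the Weierstrass theorem, it is
uniformly within $1/M$ of $q(e^{-t})$ for some polynomial $q$. As
$\E(W_i-M)_+\le c_2/M$, we have $\E|W_i-q(G_i)|\le(c_2+1)/M$. Step 2 now gives
\[
\limsup_{b\to\infty}\E|\Wb-\E\Wb|\le2(c_2+1)/M,
\]
and $M$ is arbitrary.
\end{proof}

\section{Notations}

\begin{center}
\begin{tabular}{|c|l|}
\hline
\emph{Symbol}&\emph{Meaning}\\ \hline
$J$, $n$, $n_0$&number of classes, training sample size, smallest class size\\ \hline
$d$, $b$, $d_i$&dimension, number of blocks, size of the $i$-th block\\ \hline
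$h_b$, $\tilde h_b$&dissimilarity $\phi(\Wb)$ and its population version $\phi(\E\Wb)$
\rule{0pt}{2.6ex}\\ \hline
$\xi_{jb}$, $\psi_b$&bgSAVG discriminant and bgMADD\\ \hline
$\tilde\xi_b(j,j')$&separation between classes $j$ and $j'$\rule{0pt}{2.6ex}\\ \hline
\end{tabular}
\end{center}

\end{document}
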